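\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\VIF}{\mathrm{VIF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Large-Block Formula for Visual Information Fidelity Under Generalized Gaussian Scale Mixtures and Arbitrary Linear Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Visual Information Fidelity (VIF) scores a distorted image by a ratio of mutual informations, which have closed forms when blocks of subband coefficients are conditionally Gaussian. In the Generalized Gaussian Scale Mixture (GGSM) model, the blocks instead follow a Multivariate Generalized Gaussian Distribution (MGGD), and only bounds and a moment-matching heuristic have been available. We prove a log-determinant formula for the mutual information of independent MGGD blocks of size $M$ sent through any linear channel with Gaussian noise. For shapes in a fixed compact range, its relative error is $O(M^{-2})$ as $M$ grows, uniformly in the channel matrix, the block covariances, the noise level and the number of blocks. This gives VIF to the same accuracy, even when blur or colored noise couples the blocks. We also show that independent, identically distributed blocks of unknown shape in general determine VIF only to order $1/M$, however many are observed. For the standard gain-plus-noise channel, we give an estimator with limiting relative error $O(M^{-2})$ when blocks come in pairs that share a multiplier.
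\end{abstract}

\section{Introduction}
\label{sec:intro}
Natural Scene Statistics (NSS) models describe a block of bandpass image coefficients as a random local contrast times a vector with a fixed distribution. Taking that vector to be Gaussian gives the Gaussian Scale Mixture (GSM) \cite{gsm}. The Visual Information Fidelity (VIF) index \cite{vif} relies on this choice, since it turns every mutual information into a log-determinant. The Generalized GSM (GGSM) \cite{ggsm} uses a Multivariate Generalized Gaussian Distribution (MGGD) instead, in order to accommodate distorted content.

The log-determinant is then lost. Venkataramanan and Bovik \cite{vb} bounded VIF under the GGSM model for a channel that scales each block and adds white noise. They found bounds too coarse for applications, and proposed to replace each noisy block by an MGGD with the same covariance and Mardia kurtosis, extending the scalar method of \cite{zhao,soury}. No error estimate was given. They also left open how to fit the multivariate model to data.

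Here, we show that one more log-determinant is enough when the blocks are large. Let $X$ consist of $n$ independent MGGD blocks in $\mathbb{R}^M$, with identity covariances and shapes $\alpha_j$ in a fixed compact subset of $(0,\infty)$. Let $H=[H_1\cdots H_n]$ be any matrix and $N$ be standard Gaussian noise. We prove that
\begin{equation}
\label{eq:intro}
I(X;HX+N)=\tfrac12\Big[\log\det(I+HH^T)+\log\det(I+KG)-\tr(KG)\Big]\big(1+O(M^{-2})\big)
\end{equation}
as $M\to\infty$, where
\begin{equation}
\label{eq:KG}
K=\diag(1/\alpha_j-1),\qquad G_{jk}=\tfrac1M\norm{H_j^T(I+HH^T)^{-1}H_k}_F^2 .
\end{equation}
The error bound does not depend on $H$ or $n$, so the formula covers a whole image under any linear distortion. It follows from an expression for the entropy of an arbitrary sum of linearly transformed independent MGGD vectors (Theorem~\ref{th:main}). We then use it to find the error of moment matching, and to determine how accurately VIF can be recovered from data (Theorem~\ref{th:data}).

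Asymptotic formulas for non-Gaussian inputs are known when the channel matrix is random \cite{reeves,barbier}, whereas $H$ in \eqref{eq:intro} is deterministic and unrestricted. The distance from Gaussianity of coordinate projections of a sphere was studied in \cite{df}, and a noisy analogue for permutation mixtures in \cite{han}. Convexity properties of the entropy of Gaussian mixtures appear in \cite{eg}. A log-determinant of a squared propagator is the familiar first correction in the $1/n$ expansion of lattice spin systems \cite{kupiainen}. When all $\alpha_j<1$, the blocks are Gaussian mixtures, and a Laplace approximation in the spirit of \cite{clarke} suggests \eqref{eq:intro}. That heuristic does not apply when $\alpha_j>1$, and gives no control as $n$ grows. Our proof instead constructs an explicit approximation to the score function of the channel output.

\section{Visual Information Fidelity Under Linear Distortions}
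\label{sec:vif}
We first fix the model. A \emph{standard MGGD} vector of shape $\alpha$ has density proportional to $\exp(-b|x|^{2\alpha})$ on $\mathbb{R}^M$, with $b$ chosen to make its covariance $I$. The shape $\alpha=1$ gives the Gaussian. Under the GGSM model, the reference blocks, collected over all subbands, are
\[
\mathbf{C}_j=Z_j\Sigma_j^{1/2}X_j,\qquad j=1,\dots,n.
\]
The $X_j$ are independent standard MGGD vectors of shapes $\alpha_j$, the $\Sigma_j$ are positive definite, and the multipliers $Z_j>0$ are independent of the $X_j$. Stack the blocks into a vector $\mathbf{C}$. The perceived reference and distorted images are
\[
\mathbf{E}=\mathbf{C}+\mathbf{N},\qquad \mathbf{F}=\Phi\mathbf{C}+\mathbf{V}+\mathbf{N}',
\]
where $\Phi$ is any matrix, and $\mathbf{V}\sim\mathcal{N}(0,\Sigma_V)$ and $\mathbf{N},\mathbf{N}'\sim\mathcal{N}(0,\sigma^2I)$ are independent noises. Then
\begin{equation}
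\label{eq:vif}
\VIF=\frac{I(\mathbf{C};\mathbf{F}\mid Z=z)}{I(\mathbf{C};\mathbf{E}\mid Z=z)}=\frac{I(X;H_FX+N)}{I(X;H_EX+N)},
\end{equation}
with $H_E=\sigma^{-1}\diag(z_j\Sigma_j^{1/2})$ and $H_F=(\Sigma_V+\sigma^2I)^{-1/2}\Phi\diag(z_j\Sigma_j^{1/2})$. The index studied in \cite{vif,vb} is the case $\Phi=\diag(g_jI)$, $\Sigma_V=\sigma_v^2I$.

Throughout, all shapes lie in $[\alpha_-,\alpha_+]$, where $0<\alpha_-\le1\le\alpha_+<\infty$. Unless stated otherwise, the constants in $O(\cdot)$ and $\lesssim$, and the threshold in ``$M$ large,'' depend only on $\alpha_\pm$ and on the exponent $p$ when an $L^p$ norm $\norm{\cdot}_p$ appears. We write $|\cdot|$, $\norm{\cdot}$ and $\norm{\cdot}_F$ for the Euclidean, operator and Frobenius norms. Logarithms are natural.

\section{Sums of Multivariate Generalized Gaussian Vectors}
\label{sec:mggd}
For a centered vector $Y\in\mathbb{R}^d$ with identity covariance, let $D(Y)=\frac d2\log(2\pi e)-h(Y)$ be its relative entropy from the standard Gaussian. Define
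\[
\varphi(x)=\tfrac12\big(x-\log(1+x)\big),\qquad x>-1 .
\]
Our first lemma collects what we need about a single block.

\begin{lemma}
\label{lem:radial}
Let $X$ be a standard MGGD vector with shape $\alpha$ and density $f$. Put $\kappa=1/\alpha-1$ and $t=|X|^2/M$, and define $u=u(t)$ by $\nabla\log f(X)=(u-1)X$. For fixed $p$ and $M$ large,
\begin{gather}
\norm{t-1}_p+\norm{u}_p\lesssim M^{-1/2},\qquad \norm{u-\kappa(t-1-u)}_p\lesssim M^{-1},\qquad \norm{u'(t)}_p+\norm{1/t}_p\lesssim1,\label{eq:radial}\\
\E t^k=1+k(k-1)(1+\kappa)/M+O(M^{-2}),\qquad k=2,3,\label{eq:tmom}\\
D_M(\alpha):=D(X)=\varphi(\kappa)-\frac{\alpha\kappa^2}{3M}+O(M^{-2}).\label{eq:DM}
\end{gather}
\end{lemma}
\begin{proof}
Let $v=1/\alpha$ and $a=vM/2$. In polar coordinates, $b|X|^{2\alpha}$ is a Gamma variable of shape $a$. With $\xi=b|X|^{2\alpha}/a$, we have
\[
t=\xi^v/\E\xi^v,\qquad u=1-\xi/t,\qquad u'=(1-\alpha)\xi/t^2 .
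\]
Moreover, $\norm{\xi-1}_p\lesssim M^{-1/2}$, and $\E\xi^y=1+y(y-1)/(2a)+O(M^{-2})$ uniformly for bounded real $y$. This gives \eqref{eq:tmom} and the last bound in \eqref{eq:radial}. Since $|\xi^y-1-y(\xi-1)|\lesssim(\xi-1)^2(1+\xi^{y-2})$, we also have $t-1=v(\xi-1)$ and $u=\kappa(\xi-1)$ up to errors $O(1/M)$ in $L^p$. The other bounds in \eqref{eq:radial} follow.

Finally, the MGGD entropy \cite[Lemma 1]{vb} gives, with $m=M/2$,
\begin{equation}
\label{eq:DMexact}
D_M(\alpha)=m-a+m\log\frac{\Gamma(a+v)}{m\,\Gamma(a)}+\log\frac{\Gamma(m)}{v\,\Gamma(a)},
\end{equation}
and Stirling's series yields \eqref{eq:DM}.
\end{proof}

The second lemma is needed only in Section~\ref{sec:practice}. It is known for $\beta=1$ \cite{gomez} and for $M=1$ \cite{dytso,salazar}, and the usual stable-law argument applies in general.

\begin{lemma}
\label{lem:nest}
If $\alpha<\beta$, a standard MGGD vector of shape $\alpha$ has the law of $SX'$, where $X'$ is standard MGGD of shape $\beta$, and $S>0$ is independent of $X'$, is not constant, and satisfies $\E S^2=1$.
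\end{lemma}
\begin{proof}
We have $e^{-|x|^{2\alpha}}=\int_0^\infty e^{-y|x|^{2\beta}}\nu(dy)$, where $\nu$ is the positive stable law of index $\alpha/\beta$. Normalizing gives the mixture, and comparing covariances gives $\E S^2=1$.
\end{proof}

We now turn to sums. Any sum of linear images of independent MGGD and Gaussian vectors with nonsingular covariance takes the following form after whitening.

\begin{definition}
\label{def:sum}
A whitened MGGD sum is a vector $Y=\sum_{j=0}^nA_jX_j\in\mathbb{R}^d$ such that the $X_j$ are independent, $X_0\sim\mathcal{N}(0,I_d)$, each $X_j\in\mathbb{R}^M$ with $j\ge1$ is standard MGGD of shape $\alpha_j$, and the matrices $\Delta_j=A_jA_j^T$ satisfy $\sum_{j=0}^n\Delta_j=I$. With indices running over $1,\dots,n$, we set
\[
\Delta=\sum_j\Delta_j,\quad \omega=\tr\Delta,\quad K=\diag(\kappa_j),\quad G_{jk}=\frac{\tr(\Delta_j\Delta_k)}{M},\quad B=G^{1/2}KG^{1/2}.
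\]
\end{definition}

Sums exclude the index $0$ unless it is shown. We write $\kappa_j,t_j,u_j,u_j'$ for the quantities of Lemma~\ref{lem:radial}, and set $t_0=1$, $u_0=0$. The matrix $G$ is positive semidefinite with nonnegative entries. Since $\Delta_j\preceq I$ has rank at most $M$,
\begin{equation}
\label{eq:rows}
\sum_kG_{jk}\le\frac{\tr\Delta_j}{M}\le1 .
\end{equation}
Hence $0\preceq G\preceq I$ and $\alpha_+^{-1}I\preceq I+B\preceq\alpha_-^{-1}I$. By Woodbury's identity,
\begin{equation}
\label{eq:wood}
(I+KG)^{-1}=I-KG^{1/2}(I+B)^{-1}G^{1/2}.
\end{equation}
It follows that the matrix $T=(I+KG)^{-1}K$ satisfies
\begin{equation}
\label{eq:T}
T=T^T,\qquad \norm{T}\lesssim1,\qquad G^{1/2}TG^{1/2}=B(I+B)^{-1}.
\end{equation}

Write $X_j=\sqrt{t_j}\,\Theta_j$. The vector $\Theta=(\Theta_0,\dots,\Theta_n)$ is independent of the radii $(t_j)$, is centered, and has identity covariance. It obeys a standard concentration estimate.

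\begin{lemma}
\label{lem:conc}
Let $M\ge2$ and fix $p\ge2$. For any matrix $R$ of compatible size, $\norm{\,|R\Theta|\,}_p\lesssim\norm{R}_F$ and $\norm{\Theta^TR\Theta-\tr R}_p\lesssim\norm{R}_F$.
\end{lemma}
\begin{proof}
The Gaussian measure and the uniform measure on the sphere of radius $\sqrt M$ have Poincar\'e constants at most $2$, and so does any product of them \cite{bgl}. Applying the Poincar\'e inequality to powers of $|f-\E f|$ gives $\norm{f-\E f}_p\lesssim\norm{\,|\nabla f|\,}_p$. Use this first for $f=|R\Theta|$, and then for $f=\Theta^TR\Theta$.
\end{proof}

The next lemma reduces the low moments of $Y$ to Gaussian moments. Let $[\varepsilon^k]$ denote the coefficient of $\varepsilon^k$ in a polynomial.

\begin{lemma}
\label{lem:moments}
There are numbers $c_l=2\kappa_l/M+O(M^{-2})$ and $c_l'=O(M^{-2})$ such that, for every polynomial $f$ of degree at most six,
\[
\E f(Y)=\E f(N)+\sum_l\big(c_l[\varepsilon^2]+c_l'[\varepsilon^3]\big)\,\E f\big((I+\varepsilon\Delta_l)^{1/2}N\big),\qquad N\sim\mathcal{N}(0,I_d).
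\]
\end{lemma}
\begin{proof}
Fix $l$, and let $\mu_k$ be the ratio of $\E|X_l|^{2k}$ to its Gaussian value $M(M+2)\cdots(M+2k-2)$. Then $\mu_1=1$, and \eqref{eq:tmom} gives $\mu_k=1+k(k-1)\kappa_l/M+O(M^{-2})$ for $k=2,3$. Put $c_l=\mu_2-1$ and $c_l'=\mu_3-3\mu_2+2$.

Let $w_l=-\zeta^T\Delta_l\zeta/2$. By spherical symmetry, the characteristic function of $A_lX_l$ agrees through order six in $\zeta$ with $\sum_{k\le3}\mu_kw_l^k/k!$, and hence with $e^{w_l}(1+c_lw_l^2/2+c_l'w_l^3/6)$. Products of two correction terms have order at least eight. So the characteristic function of $Y$ agrees through order six with
\[
e^{-|\zeta|^2/2}+\sum_l\big(c_l[\varepsilon^2]+c_l'[\varepsilon^3]\big)e^{-|\zeta|^2/2+\varepsilon w_l}.
\]
Differentiating at $\zeta=0$ proves the claim.
\end{proof}

\section{A Formula for VIF under the GGSM Model}
\label{sec:formula}
\subsection{The Score Function}
Let $Y$ be a whitened MGGD sum with density $f_Y$. Its relative score and relative Fisher information are
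\[
\rho=\nabla\log f_Y(Y)+Y,\qquad J(Y)=\E|\rho|^2 .
\]
We will approximate $\rho$ by a cubic polynomial in $Y$. Define
\[
q(R)=Y^TRY-\tr R,\qquad s_j=q(\Delta_j)/M,\qquad \hat\Xi=\sum_j(Ts)_j\Delta_j,\qquad \hat\rho=\hat\Xi Y .
\]

\begin{lemma}
\label{lem:score}
For $M$ large, $\E|\rho-\hat\rho|^2\lesssim\omega/M^2$.
\end{lemma}

The proof integrates by parts along the directions that $Y$ does not observe. The same device underlies the variational formula for the Fisher information of a marginal in \cite{bbn}.

\begin{proof}
Let $x=(X_0,\dots,X_n)$ and $A=[A_0\cdots A_n]$, so that $Y=Ax$ and $AA^T=I$. Let $P=A^TA$ and $Q=I-P$, which are orthogonal projections, and let $\Pi_j$ be the coordinate projection onto block $j$. Put
\[
U=\sum_ju_j\Pi_j,\qquad W=AUx=\sum_ju_jA_jX_j,\qquad \Xi=AUA^T=\sum_ju_j\Delta_j .
\]
The log-density of $x$ has gradient $Ux-x$. Therefore
\begin{equation}
\label{eq:ibp}
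\E\big[(x-Ux)\cdot F-\dv F\big]=0
\end{equation}
for each vector field $F(x)$ used below. To justify this, cut off $F$ near $t_j=0$ and near infinity, and remove the cutoffs using \eqref{eq:radial}.

Taking $F=A^T\psi(Y)$ for a test field $\psi$ shows that $\rho=\E[W\mid Y]$. If instead $F$ takes values in the range of $Q$, then $AQ=0$ gives $\dv(\psi(Y)F)=\psi(Y)\dv F$ for scalar test functions $\psi$. For such $F$,
\begin{equation}
\label{eq:cibp}
\E\big[(x-Ux)\cdot F-\dv F\mid Y\big]=0 .
\end{equation}

\emph{Step 1: Reduction to $\bar u_j=\E[u_j\mid Y]$.} Take $F=QUA^Tw$, with $w\in\mathbb{R}^d$ fixed. Since $\nabla u_j=(2/M)u_j'\Pi_jx$,
\[
(x-Ux)\cdot F=w\cdot\big(W-\Xi Y-AU^2x+\Xi W\big),\qquad \dv F=\frac2M\,w\cdot\sum_ju_j'(I-\Delta_j)A_jX_j .
\]
Thus \eqref{eq:cibp} gives
\begin{equation}
\label{eq:step1}
\rho=\sum_j\bar u_j\Delta_jY+\E[\mathcal{R}\mid Y],\qquad \mathcal{R}=\sum_j\Big(u_j^2I-u_j\Xi+\frac2Mu_j'(I-\Delta_j)\Big)A_jX_j .
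\end{equation}
Given the radii, the terms of $\mathcal{R}$ are independent and centered. Also, $\Xi^2=AUPUA^T\preceq\sum_ku_k^2\Delta_k$. By \eqref{eq:radial},
\begin{equation}
\label{eq:Rbound}
\E|\mathcal{R}|^2\lesssim\sum_j\E\Big[t_j\Big(u_j^4+\frac{(u_j')^2}{M^2}\Big)\Big]\tr\Delta_j+\sum_{j,k}\E[t_ju_j^2u_k^2]\tr(\Delta_j\Delta_k)\lesssim\frac{\omega}{M^2}.
\end{equation}

\emph{Step 2: A linear system for $\bar u$.} Take $F=Q\Pi_j(I+P)x$. Then $\dv F=M-\tr\Delta_j$ and $x\cdot F=|X_j|^2-Y^T\Delta_jY$. Writing $Ux\cdot F=Mb_j$, we obtain from \eqref{eq:cibp} that
\begin{equation}
\label{eq:step2}
\E[t_j-1-s_j-b_j\mid Y]=0,
\end{equation}
where
\[
Mb_j=(u_jX_j-A_j^TW)\cdot(X_j+A_j^TY)=Mu_jt_j+(u_jY-W)\cdot A_jX_j-Y^T\Delta_jW .
\]
Given the radii, $(u_jY-W)\cdot A_jX_j$ and $Y^T\Delta_jW$ are quadratic forms in $\Theta$. Their conditional means are $0$ and $M\sum_kG_{jk}u_kt_k$. Their matrices have squared Frobenius norms
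\[
\sum_{k\ge0}(u_j-u_k)^2t_jt_k\tr(\Delta_j\Delta_k)\qquad\text{and}\qquad\sum_{k,m\ge0}u_m^2t_kt_m\tr(\Delta_k\Delta_j\Delta_m\Delta_j).
\]
All these traces are nonnegative. By Minkowski's inequality and \eqref{eq:radial}, both sums have $L^2$ norm $\lesssim\tr\Delta_j/M\le1$. Lemma~\ref{lem:conc} then shows that both forms are within $O(1)$ of their conditional means in $L^4$. Since $\norm{u_k(t_k-1)}_4\lesssim1/M$, \eqref{eq:rows} gives
\[
\norm{b_j-u_j+(Gu)_j}_4\lesssim1/M .
\]
Multiply \eqref{eq:step2} by $\kappa_j$, and use \eqref{eq:radial} to replace $\kappa_j(t_j-1-u_j)$ by $u_j$. The result is
\begin{equation}
\label{eq:system}
(I+KG)\bar u=Ks+r,\qquad \max_j\norm{r_j}_4\lesssim1/M .
\end{equation}

\emph{Step 3: Solving the system uniformly in $n$.} Let $e=\bar u-Ts=(I+KG)^{-1}r$. We need slightly more than second moments of $e$, although \eqref{eq:wood} controls the inverse only in the Euclidean norm. We gain the extra integrability by interpolation, as in Meyers' argument \cite{meyers}.

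For a random vector $y\in\mathbb{R}^n$, let $\mathcal{N}_p(y)^2=\sum_j\norm{y_j}_p^2$. The matrix $I-\alpha_-(I+B)$ has norm at most $\gamma=1-\alpha_-/\alpha_+<1$. Expanding $(I+B)^{-1}$ in \eqref{eq:wood} gives $e=r-\alpha_-K\sum_{m\ge0}y^{(m)}$, where
\[
y^{(m)}=G^{1/2}\big(I-\alpha_-(I+B)\big)^mG^{1/2}r=\big(I-\alpha_-(I+GK)\big)^mGr .
\]
By the first expression, \eqref{eq:rows} and \eqref{eq:system},
\[
\mathcal{N}_2(y^{(m)})^2\le\gamma^{2m}\,\E[r^TGr]\lesssim\gamma^{2m}\omega/M^3 .
\]
The matrix $G$ has nonnegative entries and norm at most one, so it is a contraction for $\mathcal{N}_4$. So is the diagonal matrix $\alpha_-K$. By the second expression,
\[
\mathcal{N}_4(y^{(m)})^2\le4^m\mathcal{N}_4(Gr)^2\lesssim\frac{4^m}{M^2}\sum_j\Big(\frac{\tr\Delta_j}{M}\Big)^2\le4^m\omega/M^3 .
\]
Choose $\theta\in(0,1)$ with $\gamma^{1-\theta}2^\theta<1$, and define $p\in(2,4)$ by $1/p=(1-\theta)/2+\theta/4$. This $p$ depends only on $\alpha_\pm$. H\"older's inequality gives $\mathcal{N}_p\le\mathcal{N}_2^{1-\theta}\mathcal{N}_4^\theta$, so summing over $m$ yields $\mathcal{N}_p(e-r)^2\lesssim\omega/M^3$.

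Lemma~\ref{lem:conc}, applied given the radii, and Minkowski's inequality show that $\norm{\,|A_j^TY|^2}_{p/(p-2)}\lesssim\tr\Delta_j$. Using $\norm{A}=1$ and $\tr\Delta_j\le M$, we conclude that
\[
\E\Big|\sum_je_j\Delta_jY\Big|^2\le\sum_j\E\big[e_j^2|A_j^TY|^2\big]\lesssim\sum_j\norm{r_j}_p^2\tr\Delta_j+M\mathcal{N}_p(e-r)^2\lesssim\frac{\omega}{M^2}.
\]
Together with \eqref{eq:step1} and \eqref{eq:Rbound}, this proves the lemma.
\end{proof}

To use Lemma~\ref{lem:score}, we need $\E|\hat\rho|^2$ to the same accuracy. H\"older's inequality is too crude here, so we evaluate the relevant moments directly.

\begin{lemma}
\label{lem:third}
For $M$ large, $\E|\hat\rho|^2=\E\tr\hat\Xi^2+O(\omega/M^2)$.
\end{lemma}
\begin{proof}
Let $\Lambda_j=\sum_kT_{jk}\Delta_k$ and $\Delta_{jk}=(\Delta_j\Delta_k+\Delta_k\Delta_j)/2$. Then $\norm{\Lambda_j}\le\max_k|T_{jk}|\lesssim1$, and
\[
M^2\big(|\hat\rho|^2-\tr\hat\Xi^2\big)=f(Y):=\sum_{j,k}q(\Lambda_j)\,q(\Lambda_k)\,q(\Delta_{jk}).
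\]
We must show that $\E f(Y)=O(\omega)$. We first bound two kinds of matrix sums.

For a $d\times d$ matrix $R$, let
\[
\cS(R)=\sum_j\Lambda_jR\Delta_j=\sum_j\Delta_jR\Lambda_j=L(T\otimes R)L^T,\qquad L=[\Delta_1\cdots\Delta_n].
\]
Since $LL^T\preceq\Delta\preceq I$, we have $\norm{\cS(R)}\lesssim\norm{R}$ and $\tr(\cS(I)^2)\lesssim\omega$. The map $\cS$ is self-adjoint for the trace pairing, so by duality it is also bounded in the nuclear norm.

Next, let
\[
\Omega(R_1,R_2,R_3,R_4)=\sum_{j,k}\tr(\Lambda_jR_1\Lambda_kR_2\Delta_jR_3\Delta_kR_4).
\]
As $T$ is symmetric, $\Omega$ is invariant under cyclic shifts of its arguments. Suppose that all arguments are symmetric with norm at most one. Since $\norm{T\otimes T}\lesssim1$, we have $\sum_{j,k}\norm{\Lambda_jR\Lambda_k}_F^2\lesssim\sum_{j,k}\norm{\Delta_jR\Delta_k}_F^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}
\label{eq:opp}
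|\Omega(R,R_2,R,R_4)|\lesssim\sum_{j,k}\norm{\Delta_jR\Delta_k}_F^2\le\tr(R\Delta R\Delta).
\end{equation}
Because $\Delta_l\Delta_k\Delta_l\succeq0$, we also have
\begin{equation}
\label{eq:adj}
|\Omega(R_1,R_2,\Delta_l,\Delta_l)|=\Big|\sum_k\tr\big(\cS(R_1\Lambda_kR_2)\Delta_l\Delta_k\Delta_l\big)\Big|\lesssim\tr\Delta_l .
\end{equation}
By \eqref{eq:opp} and \eqref{eq:adj}, $\Omega(I,I,I,I)=O(\omega)$, and $\Omega=O(\tr\Delta_l)$ whenever two of its arguments equal $\Delta_l$.

Now fix $l$ and put $V=I+\varepsilon\Delta_l$. Under $\mathcal{N}(0,V)$, and for symmetric $R_i$, the forms $q(R_i)$ have means $\varepsilon\tr(R_i\Delta_l)$, covariances $2\tr(R_1VR_2V)$, and third joint cumulant $8\tr(R_1VR_2VR_3V)$. Let $\Psi=\sum_j(TG)_{jl}\Delta_j$, so that $\norm{\Psi}\lesssim1$. Using $\tr(\Lambda_j\Delta_l)=M(TG)_{jl}$, we find that $\E f(V^{1/2}N)=P_1+P_2+P_3+P_4$, where
\begin{align*}
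P_1&=4\tr\big(V\cS(V)^2\big)+4\Omega(V,V,I,V), & P_2&=4\varepsilon M\tr\big(\cS(V)V\Psi\big),\\
P_3&=2\varepsilon\sum_{j,k}\tr(\Delta_j\Delta_l\Delta_k)\tr(\Lambda_jV\Lambda_kV), & P_4&=\varepsilon^3M^2\tr(\Psi^2\Delta_l).
\end{align*}
The constant term comes only from $P_1$, and is $O(\omega)$. By the bounds on $\cS$ and $\Omega$, the coefficients of $\varepsilon^2$ and $\varepsilon^3$ are $O(\tr\Delta_l)$ in $P_1$ and $O(M\tr\Delta_l)$ in $P_2$.

For $0\le\varepsilon\le1$, the sum in $P_3$ is the trace of a product of two Gram matrices. The first has trace at most $\tr\Delta_l$, and the second has norm at most $4M\norm{TGT}\lesssim M$. So the cubic polynomial $P_3$ is $O(M\tr\Delta_l)$ on $[0,1]$, and the same is true of its coefficients.

In total, the coefficient of $\varepsilon^2$ is $O(M\tr\Delta_l)$, and that of $\varepsilon^3$ is $O(M^2\tr\Delta_l)$. Lemma~\ref{lem:moments} multiplies these by $O(M^{-1})$ and $O(M^{-2})$, respectively. Summing over $l$ gives $\E f(Y)=O(\omega)$.
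\end{proof}

\begin{lemma}
\label{lem:fisher}
For $M$ large, $J(Y)=2\tr\big(B^2(I+B)^{-1}\big)+O(\omega/M^2)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:moments} gives
\[
M\,\E[s_js_k]=2G_{jk}+\sum_lMc_lG_{jl}G_{lk}+\frac2M\sum_lc_l\tr(\Delta_j\Delta_l\Delta_k\Delta_l).
\]
The last traces are nonnegative, and their sum over $j,k,l$ is at most $\omega$. With \eqref{eq:rows}, this shows that
\[
M\,\E[ss^T]=2(G+GKG)+\mathcal{E},\qquad \sum_{j,k}|\mathcal{E}_{jk}|\lesssim\omega/M^2 .
\]
The entries of $T$ and $TGT$ are bounded. Applying \eqref{eq:ibp} with $F=A^T\hat\rho$, and then Lemma~\ref{lem:third}, we get
\begin{align*}
\E[\rho\cdot\hat\rho]&=\E[Y\cdot\hat\rho-\dv\hat\rho]=M\,\E[s^TTs]-2\tr(TG)=2\tr(TGKG)+O(\omega/M^2),\\
\E|\hat\rho|^2&=M\,\E[s^TTGTs]+O(\omega/M^2)=2\tr\big(TGT(G+GKG)\big)+O(\omega/M^2).
\end{align*}
By \eqref{eq:T}, both main terms equal $2\tr(B^2(I+B)^{-1})$. The claim follows from Lemma~\ref{lem:score} and the identity $J(Y)=2\E[\rho\cdot\hat\rho]-\E|\hat\rho|^2+\E|\rho-\hat\rho|^2$.
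\end{proof}

\subsection{Differential Entropy}
We can now prove the main result.

\begin{theorem}
\label{th:main}
Let $Y\in\mathbb{R}^d$ be a whitened MGGD sum with block size $M$ and shapes in $[\alpha_-,\alpha_+]$. There is a constant $C$, depending only on $\alpha_-$ and $\alpha_+$, such that
\begin{equation}
\label{eq:main}
\Big|\,h(Y)-\frac d2\log(2\pi e)-\frac12\log\det(I+KG)+\frac12\tr(KG)\Big|\le\frac{C\tr\Delta}{M^2}.
\end{equation}
In addition,
\begin{equation}
\label{eq:first}
0\le D(Y)\le\sum_j\frac{\tr\Delta_j}{M}D_M(\alpha_j).
\end{equation}
\end{theorem}
\begin{proof}
For a centered vector $Y$ with identity covariance, let $Y^\lambda=\sqrt\lambda\,Y+\sqrt{1-\lambda}\,N$, with $N$ an independent standard Gaussian. The integrated de Bruijn identity \cite{barron,js} states that
\begin{equation}
\label{eq:debruijn}
D(Y)=\int_0^1J(Y^\lambda)\frac{d\lambda}{2\lambda}.
\end{equation}

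The bound \eqref{eq:first} follows from the usual projection argument for Fisher information (see \cite{zamir}). Indeed, $Y^\lambda$ has the law of $\sum_{j\ge0}A_jX_j^\lambda$. Its relative score is a conditional expectation of $\sum_jA_j\rho_j$, where $\rho_j$ is the relative score of $X_j^\lambda$. The $\rho_j$ are independent and centered, with covariances $J(X_j^\lambda)I/M$ by spherical symmetry. Hence $J(Y^\lambda)\le\sum_jJ(X_j^\lambda)\tr\Delta_j/M$, and we integrate using \eqref{eq:debruijn}.

The left side of \eqref{eq:main} equals $|D(Y)-\tr\varphi(B)|$. Suppose first that $M$ is large. The vector $Y^\lambda$ is itself a whitened MGGD sum, with $\lambda\Delta_j$ in place of $\Delta_j$ for $j\ge1$. By Lemma~\ref{lem:fisher},
\[
J(Y^\lambda)=2\tr\big(\lambda^4B^2(I+\lambda^2B)^{-1}\big)+O(\lambda\omega/M^2).
\]
Since $\int_0^1\lambda^3x^2(1+\lambda^2x)^{-1}d\lambda=\varphi(x)$, substituting into \eqref{eq:debruijn} proves \eqref{eq:main}.

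For the finitely many remaining values of $M$, \eqref{eq:DMexact} and \eqref{eq:first} give $D(Y)\lesssim\omega$, while $0\le\tr\varphi(B)\lesssim\tr B^2\lesssim\tr G\le\omega$. It suffices to enlarge $C$.
\end{proof}

The order of the error in \eqref{eq:main} cannot be improved. Take $Y=(X_1,\dots,X_n)$ with a common shape $\alpha\ne1$, so that $G=I$ and $\tr\Delta=nM$. By \eqref{eq:DM}, the left side of \eqref{eq:main} is asymptotic to $(\alpha\kappa^2/3)\tr\Delta/M^2$.

\subsection{Mutual Information and VIF}
For a channel matrix $H$, with $K$ and $G$ as in \eqref{eq:KG}, define
\[
I_0(H)=\tfrac12\log\det(I+HH^T),\qquad I_1(H)=I_0(H)+\tfrac12\log\det(I+KG)-\tfrac12\tr(KG).
\]

\begin{corollary}
\label{cor:mi}
Let $X$ consist of independent standard MGGD blocks of size $M$ with shapes in $[\alpha_-,\alpha_+]$, and let $\epsilon_M=(2/M)\max_jD_M(\alpha_j)$. For every $H$,
\begin{equation}
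\label{eq:mi}
\big|I(X;HX+N)-I_1(H)\big|\le\frac{2C}{M^2}I_0(H),\qquad (1-\epsilon_M)I_0(H)\le I(X;HX+N)\le I_0(H).
\end{equation}
For $M$ large, \eqref{eq:intro} holds, and
\[
\VIF=\frac{I_1(H_F)}{I_1(H_E)}\big(1+O(M^{-2})\big)
\]
uniformly in $n$, $z$, the $\Sigma_j$, $\Phi$, $\Sigma_V$ and $\sigma>0$.
\end{corollary}
\begin{proof}
The vector $Y=(I+HH^T)^{-1/2}(HX+N)$ is a whitened MGGD sum whose matrix $G$ is given by \eqref{eq:KG}, and $I(X;HX+N)=I_0(H)-D(Y)$. The inequality $y/(1+y)\le\log(1+y)$ gives $\tr\Delta\le2I_0(H)$. Thus Theorem~\ref{th:main} yields \eqref{eq:mi}. The remaining claims follow since $\epsilon_M=O(1/M)$.
\end{proof}

The second bound in \eqref{eq:mi} is explicit. For $3\times3$ blocks of shape $1/2$, \eqref{eq:DMexact} gives $\epsilon_9<0.031$, whatever the channel and covariances. By comparison, for $M\ge2$ the lower and upper information bounds of \cite{vb} tend to $0$ and $\infty$ as one eigenvalue of the block covariance tends to zero.

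\section{Computing VIF in Practical Applications}
\label{sec:practice}
We now return to the channel of \cite{vb}, which acts on each block separately. Consider a block $\Sigma^{1/2}X$ of shape $\alpha$, where $\Sigma$ has eigenvalues $\lambda_i>0$. For a signal-to-noise ratio $y>0$, put
\[
\delta_i(y)=\frac{y\lambda_i}{1+y\lambda_i},\qquad \ell(y)=\frac12\sum_{i=1}^M\log(1+y\lambda_i),\qquad \tau(y)=\frac1M\sum_{i=1}^M\delta_i(y)^2 .
\]
Note that $M\tau\le\sum_i\delta_i\le2\ell$. Corollary~\ref{cor:mi} becomes
\begin{equation}
\label{eq:one}
I\big(X;\sqrt y\,\Sigma^{1/2}X+N\big)=\ell(y)-\varphi\big(\kappa\tau(y)\big)+O\big(\ell(y)/M^2\big).
\end{equation}

This identifies the error of moment matching. Let $c(\alpha)=\mu_2-1$, as in Lemma~\ref{lem:moments}, so that $M(M+2)c(\alpha)$ is Mardia's excess kurtosis. The method of \cite{vb} returns $\ell-D_M(\beta)$, where
\[
c(\beta)=c(\alpha)\,\frac{(\sum_i\delta_i)^2+2\sum_i\delta_i^2}{M(M+2)} .
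\]
The function $c$ is continuous, vanishes at $1$, and is strictly decreasing by Lemma~\ref{lem:nest}. So $\beta$ lies between $\alpha$ and $1$. Lemma~\ref{lem:moments} then gives $1/\beta-1=\kappa\bar\delta^2+O(1/M)$, where $\bar\delta$ is the mean of the $\delta_i$. By \eqref{eq:DM}, the method returns
\[
\ell-\varphi(\kappa\bar\delta^2)+O(1/M).
\]
It therefore uses the squared mean of the $\delta_i$ where \eqref{eq:one} requires their mean square. If $\alpha\ne1$ and the $\delta_i$ are split evenly between two fixed distinct values in $(0,1)$, its relative error has order $1/M$. This is the same order as the error of ignoring non-Gaussianity altogether.

Formula \eqref{eq:one} still involves the hidden multipliers, which enter through $y$. To remove them, consider one subband of independent copies of $\mathbf{C}=Z\Sigma^{1/2}X$. The law of $Z>0$ is arbitrary subject to $\E Z^2=1$, so $\Sigma$ is the covariance of $\mathbf{C}$. Let the gain $g\ne0$ and the noise variances be known and common to all blocks, and put $\eta_E=1/\sigma^2$ and $\eta_F=g^2/(\sigma_v^2+\sigma^2)$. As the number of blocks grows, \eqref{eq:vif} converges almost surely to
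\[
\VIF_\infty=I(\mathbf{C};\mathbf{F}\mid Z)\big/I(\mathbf{C};\mathbf{E}\mid Z).
\]
Let $\hat Z^2=\mathbf{C}^T\Sigma^{-1}\mathbf{C}/M$, and define
\[
L_\alpha=\ell+\tfrac12\tau+\tfrac12\log(1+\kappa\tau),\qquad \mathcal{V}_\alpha=\frac{\E L_\alpha(\eta_F\hat Z^2)}{\E L_\alpha(\eta_E\hat Z^2)},\qquad \mathcal{V}_{\rm std}=\frac{\E\ell(\eta_F\hat Z^2)}{\E\ell(\eta_E\hat Z^2)} .
\]
For a given $\alpha$, both ratios depend only on the law of $\mathbf{C}$. The second is the large-sample limit of the standard VIF algorithm \cite{vif}.

\begin{theorem}
\label{th:data}
In this setting, with $\alpha\in[\alpha_-,\alpha_+]$, the following hold.

(a) For $M$ large, $\VIF_\infty=\mathcal{V}_\alpha(1+O(M^{-2}))=\mathcal{V}_{\rm std}(1+O(M^{-1}))$, uniformly in $\Sigma$, $\eta_E$, $\eta_F$ and the law of $Z$.

(b) Fix $\alpha_-<\alpha_+$ and $\eta_E\ne\eta_F$. There is $c_*>0$ such that, for all sufficiently large $M$, two GGSM models with shapes $\alpha_-$ and $\alpha_+$ give the same law of $\mathbf{C}$, while their values of $\log\VIF_\infty$ differ by at least $c_*/M$.
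\end{theorem}
\begin{proof}
(a) We have $\hat Z^2=Z^2t$, with $t$ as in Lemma~\ref{lem:radial} and independent of $Z$. By that lemma, $\E t=1$, $\E(t-1)^2=2(1+\kappa)/M+O(M^{-2})$ and $\E(t-1)^3=O(M^{-2})$.

Since $\delta_i(yt)/t\le\max(1,1/t)\,\delta_i(y)$, the $k$th derivative of $t\mapsto\ell(yt)$ is $O(\max(1,t^{-k})\ell(y))$ for $1\le k\le4$. Its second derivative at $t=1$ is $-M\tau(y)/2$. Taylor's formula with a fourth-order remainder gives
\[
\E\ell(yt)=\ell(y)-\tfrac12(1+\kappa)\tau(y)+O\big(\ell(y)/M^2\big).
\]
Let $m_\beta=L_\beta-\ell$, for any $\beta\in[\alpha_-,\alpha_+]$. The second derivative of $t\mapsto m_\beta(yt)$ is $O(\tau(yt)/t^2)$, and hence $O(\max(1,t^{-2})\tau(y))$. Therefore
\begin{equation}
\label{eq:mbeta}
\E m_\beta(yt)=m_\beta(y)+O(\tau(y)/M)=m_\beta(y)+O\big(\ell(y)/M^2\big).
\end{equation}
Adding the last two displays with $\beta=\alpha$ shows that $\E L_\alpha(yt)$ equals the right side of \eqref{eq:one}. Now set $y=\eta_EZ^2$ or $y=\eta_FZ^2$, and average over $Z$. Both claims follow, since $L_\alpha=\ell\,(1+O(1/M))$.

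(b) Take $\Sigma=\lambda I$, $Z=1$ and shape $\alpha_-$. By Lemma~\ref{lem:nest}, the same law of $\mathbf{C}$ arises with $Z=S$ and shape $\alpha_+$. Let $\kappa_\pm=1/\alpha_\pm-1$, and define
\[
\chi(y)=\frac{1}{\log(1+y)}\log\frac{(1+y)^2+\kappa_-y^2}{(1+y)^2+\kappa_+y^2}.
\]
For fixed $\lambda$ and $\eta$, the expansion of $\E\ell(yt)$ and \eqref{eq:mbeta} give
\[
\log\frac{\E L_{\alpha_-}(\eta\hat Z^2)}{\E L_{\alpha_+}(\eta\hat Z^2)}=\frac{\chi(\lambda\eta)}{M}+O(M^{-2}).
\]
By (a), the two values of $\log\VIF_\infty$ differ by $(\chi(\lambda\eta_F)-\chi(\lambda\eta_E))/M+O(M^{-2})$. The function $\chi$ is positive and tends to zero at infinity, so it is not invariant under scaling by $\eta_F/\eta_E\ne1$. Hence some $\lambda$ makes the leading term nonzero.
\end{proof}

In part (b), the two models also give the same joint law of reference and distorted coefficients. Thus no fitting algorithm, with any amount of data, can improve on the worst-case order $1/M$ that the standard algorithm already attains. Some further assumption is needed, and it is enough that two blocks share a multiplier.

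Suppose that we observe independent, identically distributed pairs $(\mathbf{C}_i,\mathbf{C}_i')=Z_i(\Sigma^{1/2}X_i,\Sigma^{1/2}X_i')$, with $Z_i$, $X_i$ and $X_i'$ independent. Consider the following procedure.
\begin{enumerate}
\item Estimate $\Sigma$ by the sample second moment, and use this estimate to compute $\hat Z_i^2$, $(\hat Z_i')^2$ and the $\lambda_i$.
\item Choose $\hat\alpha\in[\alpha_-,\alpha_+]$ so that $8\sum_{k\ge0}(M+2k\hat\alpha)^{-2}$ is closest to the sample mean of $\log^2\big(\hat Z_i^2/(\hat Z_i')^2\big)$.
\item Return $\sum_iL_{\hat\alpha}(\eta_F\hat Z_i^2)\big/\sum_iL_{\hat\alpha}(\eta_E\hat Z_i^2)$.
\end{enumerate}

\begin{corollary}
For every $M$, $\hat\alpha\to\alpha$ almost surely as the number of pairs grows. For $M$ large, the output converges almost surely to $\mathcal{V}_\alpha=\VIF_\infty(1+O(M^{-2}))$.
\end{corollary}
\begin{proof}
With the true $\Sigma$, the multiplier cancels, and $\log(\hat Z^2/(\hat Z')^2)=\alpha^{-1}\log(\xi/\xi')$, where $\xi$ and $\xi'$ are independent copies of the variable in Lemma~\ref{lem:radial}. The logarithm of a Gamma variable of shape $a$ has variance $\sum_{k\ge0}(a+k)^{-2}$. The second moment of the log-ratio is therefore $8\sum_{k\ge0}(M+2k\alpha)^{-2}$, which is continuous and strictly decreasing in $\alpha$.

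The estimate of $\Sigma$ converges almost surely, so using it changes the log-ratios by a uniformly vanishing amount. Hence $\hat\alpha\to\alpha$. The summands in the last step are continuous in $(\alpha,\Sigma)$ and locally dominated by a multiple of $|\mathbf{C}_i|^2$. The uniform law of large numbers and Theorem~\ref{th:data}(a) complete the proof.
\end{proof}

\section{Conclusion and Discussion}
We have shown that, for large independent blocks with shapes in a compact range, non-Gaussianity enters VIF through the single matrix $KG$, up to a relative error $O(M^{-2})$. This holds for every linear distortion with Gaussian noise and for any number of blocks. Theorem~\ref{th:main} also applies when the distortion noise $\mathbf{V}$ is itself a sum of linear images of independent MGGD blocks, as might model several stages of processing. It then evaluates both terms of $h(\mathbf{F}\mid Z=z)-h(\mathbf{V}+\mathbf{N}')$, with additive error $O(M^{-2})$ per output coefficient.

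Two limitations remain. We have not computed the constant $C$, so at a given small block size only the bounds involving $D_M$ are numerically certified. For one noiseless block with $M=9$ and $\alpha=1/2$, the formula gives an entropy deficit of $0.153$ nats, against the exact value $0.137$. Also, our results concern the GGSM model itself. Whether the corrected index, or the use of a full distortion operator, predicts human judgments better must be decided by experiment.

\end{document}
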